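# K-Randomization at Lie Probability 1/2

Claude

*Autonomous unpublished manuscript*

## 1 Outline of the procedure

In the k-randomization of Zhilyaev and Zeber [1], each of $N$ users holds a record of $L$ bits and submits $k$ independent noisy copies of it. Each bit of each copy is flipped with lie probability $q<1/2$. An aggregator sees the pooled copies and estimates the number of set bits in every position. At $q=1/2$ a copy is independent of the record, and the estimator, which divides by $1-2q$, is undefined.

We ask whether k-randomization can nevertheless be run at $q=1/2$, by coordinating the lies in different copies. It can, if the reported bits carry weights.

- A user cuts the record into blocks of $\Theta(\log N)$ bits and reports each block a constant number of times.
- Every reported bit is a lie with probability exactly $1/2$, and its weight is a power of two. The weighted reports add up to the block, yet any few of them are jointly independent of it.
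- A report is normally one message. The rare report with oversized weights is sent by the split-and-mix protocol [2].
- Users add a few dummy reports and cancel them through split-and-mix.
- The aggregator adds everything up.

The aggregator obtains the counts exactly and learns almost nothing else. We measure the excess by the **leakage**, the largest total variation distance between its views of two collections with the same counts. Users are assumed honest, and the aggregator is computationally unbounded. For large $N$ we prove the following.

1. For fixed $c$ and $L\le N^c$, leakage $N^{-c}$ is achieved with $O_c(1+L/\log N)$ expected messages per user, each of $O_c(\log N)$ bits (Theorem 5.1). When $L\ge\log N$, a user therefore sends only $O_c(L)$ bits on average.
2. This number of messages is optimal: leakage at most $1/2$ requires $\Omega(L/\log N)$ (Theorem 6.1).
3. A second encoding achieves leakage $2^{-\sigma}$ with $O((L+\sigma^8)\log\sigma/\log N)$ expected messages, for $\log N\le\sigma\le N^{1/224}$ and $L\le2^\sigma$ (Theorem 5.2).
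4. With zero leakage and a finite message alphabet, at least $L/2$ messages are needed in the worst case (Theorem 6.2).

The constants are large, and exponential in $c$, so these results are asymptotic.

The best earlier information-theoretic protocols we know for this problem use order $L$ messages. Sending the index of each set bit has zero leakage and takes up to $L$ messages and about $L\log L$ bits. Split-and-mix on $L$ counters modulo a prime of order $N$ takes $O(L+\sigma/\log N)$ messages [3, 4]. Moreover, any secure protocol that adds *arbitrary* vectors of such counters needs $\Omega(L)$ messages [3, Theorem 2]. We avoid this barrier by paying for the size of a record rather than the size of the counters.

Computationally secure aggregation is studied in [5]. For differentially private mean estimation, a gap of order $\log N$ in the message count appears in [6]. Other borrowed ideas are credited where they are used.

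## 2 Theoretical setup

We write a record as a sign vector $x\in\{\pm1\}^L$, with $+1$ for a set bit. A collection $D=(x_1,\dots,x_N)$ has total $T(D)=\sum_i x_i$, so the number of set bits in position $l$ is $(N+T_l)/2$. Logarithms are in base 2, and $d_{TV}$ is total variation distance.

**Definition.** In a **protocol**, each user turns their record into a finite multiset of messages from a finite alphabet, using private coins. The **synthetic collection** $S(D)$ is the union of these multisets.

- The protocol is **exact** if $T(D)$ can always be computed from $S(D)$.
- Its **leakage** is the maximum of $d_{TV}(S(D),S(D'))$ over pairs with $T(D)=T(D')$.
- Its **cost** is the largest expected number of messages sent by any user on any record.

**Remark.** The collections $D$ and $D'$ may differ in every record. If the leakage is $\delta$, then $S(D)$ can be simulated from $T(D)$ up to distance $\delta$, by running the protocol on a fixed collection with that total.

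Fix a prime $Q$ with $2N<Q<4N$. Then $T$ is determined by $T\bmod Q$.

To **seal** a vector in $\mathbb F_Q^M$, write each coordinate as a sum of $m$ shares, chosen uniformly subject to their sum. Send each share as a message labelled with its coordinate. This is split-and-mix, and it takes $Mm$ messages. We use one published result about it.

**Fact 2.1** (Ghazi, Manurangsi, Pagh and Velingker [3, Theorems 1 and 3]). *There is an absolute constant $C_0$ with the following property. Let $n\ge C_0$, $s>0$ and $m\ge C_0(1+(s+\log Q)/\log n)$. For any two lists of $n$ elements of $\mathbb F_Q$ with the same sum, the resulting multisets of $nm$ shares are within total variation distance $2^{-s}$.*

## 3 Single bit case

### 3.1 Recovering the number of set bits

Draw $\tau$ with $\Pr[\tau=r]=2^{-r-1}$ for $r\ge0$. Let $(V_1,\dots,V_4)$ be a uniformly random ordering of

$$\left(1,\ -2^\tau,\ -2^\tau,\ 2^{\tau+1}\right).\tag{3.1}$$

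These four numbers add up to 1. Each of them is also symmetric about zero. Indeed $\Pr[V_a=-2^r]=\frac12\cdot2^{-r-1}$ for $r\ge0$, while $\Pr[V_a=1]=\frac14$ and $\Pr[V_a=2^r]=\frac14\cdot2^{-r}$ for $r\ge1$. Hence

$$\Pr[V_a=2^r]=\Pr[V_a=-2^r]=2^{-r-2}\qquad(r\ge0).\tag{3.2}$$

A user with bit $x$ makes the four reports $xV_a$. The sign of each report is a lie with probability $1/2$, and its absolute value is the weight. The reports of all users add up to $T$ exactly.

**Remark.** The weights must have infinite mean, since symmetric integrable variables cannot add up to 1. That marginal laws need not determine a constant sum goes back to Simons [7] and is studied by Puccetti, Rigo, Wang and Wang [8]. The tuple (3.1) is a variant of their examples.

### 3.2 Privacy of a few reports

Two of the four reports can already reveal information about $x$. To protect larger sets of reports, we iterate.

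Take the complete 4-ary tree of depth $t\ge1$. At each internal node, put an independent copy of $(V_1,\dots,V_4)$ on the four edges to its children. For a leaf $j$, let $W_j$ be the product of the numbers on the path from the root to $j$. There are $k=4^t$ leaves, and summing level by level gives

$$\sum_{j=1}^k W_j=1.\tag{3.3}$$

**Theorem 3.1.** *For every set $J$ of at most $t$ leaves, $(W_j)_{j\in J}$ and $(-W_j)_{j\in J}$ have the same law. Thus the law of any $t$ of the reports $xW_j$ does not depend on $x$.*

*Proof.* For $t=1$ this is (3.2). For $t>1$, write $W_j=V_aW'_j$ when $j$ lies below child $a$ of the root.

If all of $J$ lies below one child $a$, then the common factor $V_a$ is symmetric and independent of the $W'_j$. This proves the claim.

Otherwise, each subtree contains at most $t-1$ leaves of $J$. By induction, negating the corresponding $W'_j$ in one subtree preserves their joint law. The subtrees are independent of each other and of the root tuple, so we may do this in all four at once. $\square$

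The weights have short descriptions, despite their infinite mean. By (3.2), $\log|W_j|$ is a sum of $t$ independent copies of $\tau$. Since $E(3/2)^\tau=2$,

$$E\,(3/2)^{\log|W_j|}=2^t.\tag{3.4}$$

## 4 Sufficiency of the counts

The aggregator sees all of a user's reports, not just $t$ of them. We show that after pooling, privacy of a few reports is enough.

### 4.1 Block codes

**Definition.** A **block code** of length $M$, size $k$ and order $t$ has a finite alphabet $\mathcal Y$ and a map $\phi:\mathcal Y\to\mathbb F_Q^M$. It randomly encodes each $x\in\{\pm1\}^M$ as some **open symbols** in $\mathcal Y$ and some **sealed items** in $\mathbb F_Q^M$. Let $h_y$ count the open symbols equal to $y$, and let $h_*$ count the sealed items. We require:

- (a) the sealed items and the $\phi$-values of the open symbols always add up to $x$;
- (b) $h_*+\sum_yh_y\le k$ always;
- (c) for every polynomial $f$ of degree at most $t$, $Ef(h)$ does not depend on $x$.

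Condition (c) places no restriction on the values of the sealed items.

Given a block code and a parameter $s\ge1$, put

$$\lambda=\sqrt N,\qquad m=\left\lceil C_0\left(1+\frac{s+\log Q}{\log(\lambda/2)}\right)\right\rceil=O\left(1+\frac s{\log N}\right).\tag{4.1}$$

Cut each record into $b=\lceil L/M\rceil$ blocks, padding the last with $+1$. Each user does the following independently for every block, labelling all messages with the block number.

1. Encode the block. Send each open symbol as one message, and seal each sealed item.
2. For each $y\in\mathcal Y$, repeat the following Poisson$(\lambda/N)$ times: send $y$ and seal $-\phi(y)$.
3. Seal the zero vector Poisson$(\lambda/N)$ times.

Each repetition in step 2 or 3 is called a **dummy**.

Zero-sum dummies were used by Ghazi, Kumar, Manurangsi, Pagh and Sinha [9] to mask a change in one record. Our dummies alone could not mask a change in all $N$ records. That is the role of condition (c).

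### 4.2 Bounding the leakage

**Theorem 4.1.** *Let $N$ be large, and suppose that*

$$|\mathcal Y|\le N^{1/4},\qquad 2k\le N^{1/8},\qquad Mm\le N^{1/8}.\tag{4.2}$$

*Then the protocol is exact, and its messages have $O(\log(NL))$ bits. Its leakage is at most*

$$b\left(N^{1-(t+1)/8}+2M2^{-s}+2e^{-\sqrt N/8}\right),\tag{4.3}$$

*and its cost is at most*

$$b\left(1+\max_xE\Big[\sum_yh_y+Mm\,h_*\Big]\right).\tag{4.4}$$

The proof uses a form of the familiar principle that Poisson noise hides differences beyond matched moments (see, for example, [10]).

**Lemma 1.** *Let $g,g'$ be random vectors of nonnegative integers, each with coordinate sum at most $K$, whose moments agree up to degree $t$. Let $Z$ be independent of them, with independent Poisson$(\lambda)$ coordinates. Then*

$$d_{TV}(Z+g,\,Z+g')\le(K/\sqrt\lambda)^{t+1}.$$

*Proof.* Let $\pi_\theta$ be the product Poisson$(\theta)$ law. Let $1+\Delta_a$ be the operator that shifts a measure by the unit vector $e_a$. For $X\sim\text{Poisson}(\theta)$,

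$$\|\Delta_a\pi_\theta\|_1=E|X/\theta-1|\le\theta^{-1/2}.$$

The law $\pi_\lambda$ is the convolution of $t+1$ copies of $\pi_{\lambda/(t+1)}$. Applying one difference operator to each copy gives, for any indices $a_1,\dots,a_{t+1}$,

$$\|\Delta_{a_1}\cdots\Delta_{a_{t+1}}\pi_\lambda\|_1\le\left(\frac{t+1}\lambda\right)^{(t+1)/2}.\tag{4.5}$$

Write a value of $g$ as $e_{a_1}+\dots+e_{a_n}$ with $n\le K$. For $J\subseteq\{1,\dots,n\}$, put $\Delta_J=\prod_{j\in J}\Delta_{a_j}$. The shift by $g$ is

$$\prod_{j=1}^n(1+\Delta_{a_j})=\sum_{|J|\le t}\Delta_J+\sum_{|J|=t+1}\Delta_J\prod_{j>\max J}(1+\Delta_{a_j}).\tag{4.6}$$

To see this, expand the product and group the subsets of size above $t$ by their $t+1$ smallest elements.

The first sum in (4.6) equals $\sum_{|\gamma|\le t}\prod_a\binom{g_a}{\gamma_a}\Delta_a^{\gamma_a}$. Its coefficients are polynomials in $g$ of degree at most $t$, so it has the same expectation for $g$ and $g'$.

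Shifts preserve the $\ell_1$ norm. By (4.5), the second sum applied to $\pi_\lambda$ therefore has norm at most

$$\binom K{t+1}\left(\frac{t+1}\lambda\right)^{(t+1)/2}\le(K/\sqrt\lambda)^{t+1},$$

where we used $(t+1)!\ge(t+1)^{(t+1)/2}$. There are two such remainders, and total variation distance is half the $\ell_1$ distance. $\square$

*Proof of Theorem 4.1.* Every dummy has value zero. By (a), adding all shares and all $\phi$-values gives $T\bmod Q$, so the protocol is exact. A message contains a block number and either a symbol or a labelled share, which gives the bound on its length.

In each block a user makes at most $2N^{-1/4}$ dummies on average, each taking at most $2N^{1/8}$ messages. The product is at most 1 for large $N$, which proves (4.4).

For the leakage, fix a block and let $T$ be its total. Let $C_y$ be the number of open messages $y$ received, and let $C_*$ be the number of vectors sealed. Then

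$$C_y=Z_y+\sum_ih_{i,y},\qquad C_*=Z_*+\sum_yZ_y+\sum_ih_{i,*},\tag{4.7}$$

where the dummy counts $Z_y,Z_*$ are independent Poisson$(\lambda)$ variables.

*First, the view is nearly determined by $C$ and $T$.* Condition on all open symbols and all vectors to be sealed. These vectors add up to $U=T-\sum_yC_y\phi(y)$. Suppose $C_*\ge\lambda/2$. By Fact 2.1 in each coordinate, replacing them with the list $(U,0,\dots,0)$ of the same length changes the law of the shares by at most $M2^{-s}$. Also $\Pr[C_*<\lambda/2]\le\Pr[Z_*<\lambda/2]\le e^{-\lambda/8}$. The view of this block is thus within

$$M2^{-s}+e^{-\lambda/8}\tag{4.8}$$

of a fixed random function of $(C,T)$.

*Second, the law of $C$ hardly depends on the collection.* Replace $C_*$ by $C_*-\sum_yC_y+Nk$, which is an invertible change of coordinates. By (4.7), the new vector is $Z+\sum_ig_i$, where

$$g_{i,y}=h_{i,y},\qquad g_{i,*}=h_{i,*}+k-\sum_yh_{i,y}.$$

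By (b), each $g_i$ is nonnegative with coordinate sum at most $2k$. By (c), its moments up to degree $t$ do not depend on $x_i$.

Change the records one at a time. The other users contribute an independent summand, which cannot increase total variation distance. By Lemma 1, the laws of $C$ for any two collections are within

$$N(2k/\sqrt\lambda)^{t+1}\le N^{1-(t+1)/8}.\tag{4.9}$$

For two collections with equal totals, add (4.9) to twice (4.8). Summing over the $b$ independent blocks gives (4.3). $\square$

## 5 Multivariate vectors

### 5.1 Polynomially small leakage

**Theorem 5.1.** *Fix an integer $c\ge1$. For all sufficiently large $N$ and all $L\le N^c$, there is an exact protocol with leakage at most $N^{-c}$ and cost*

$$O_c\left(1+\frac L{\log N}\right).$$

*Its messages have $O_c(\log N)$ bits, and no user ever sends more than $O_c(L/\log N+\log N)$ messages.*

*Proof.* Put

$$t=16(c+1),\qquad k=4^t,\qquad M=\left\lfloor\frac{\log N}{24t}\right\rfloor,\qquad s=(2c+2)\log N.$$

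Then $m=O_c(1)$ by (4.1).

*The code.* For each coordinate $l$ of a block $x$, draw an independent tree of weights $W^{(l)}$ as in Section 3.2. The $j$-th report is

$$y^{(j)}=\big(x_lW_j^{(l)}\big)_{l\le M}.$$

Let $\mathcal Y$ consist of the vectors $(\pm2^{r_1},\dots,\pm2^{r_M})$ with integers $r_l\ge0$ and $\sum_lr_l\le4tM$. Let $\phi$ be reduction modulo $Q$. A report in $\mathcal Y$ is open, and any other report is reduced modulo $Q$ and sealed.

Condition (a) follows from (3.3), and (b) is immediate. Each coordinate of $h$ is a sum of indicators, each depending on one report. A monomial of degree at most $t$ in $h$ is therefore a sum of functions of at most $t$ reports. By Theorem 3.1 and independence across coordinates, the law of those reports does not depend on $x$. This proves (c).

*Cost.* The alphabet has size

$$|\mathcal Y|=2^M\binom{4tM+M}M\le2^{6tM}\le N^{1/4},$$

so (4.2) holds for large $N$. By (3.4) and Markov's inequality,

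$$\Pr[y^{(j)}\notin\mathcal Y]\le2^{tM}(2/3)^{4tM}\le2^{-tM}\le2^tN^{-1/24}.\tag{5.1}$$

Hence (4.4) is at most $b(1+k+Mmk2^tN^{-1/24})\le b(k+2)$. This is the claimed cost.

*Leakage.* Since $b\le N^c$, the bound (4.3) is at most

$$N^c\left(N^{-2c-1}+2MN^{-2c-2}+2e^{-\sqrt N/8}\right)\le2N^{-c-1}.$$

*The worst-case bound.* For one user, let $X$ be the number of dummies plus the number of blocks with a sealed report. The user sends at most $kb+O_c(X\log N)$ messages.

The variable $X$ is a sum of independent Bernoulli and Poisson variables. By (5.1) and the bound on dummies, $EX\le bN^{-1/25}$ for large $N$. Taking $n=\lceil b/\log N\rceil+26(c+2)$, we get

$$\Pr[X\ge n]\le E\binom Xn\le\frac{(EX)^n}{n!}\le\left(eN^{-1/25}\log N\right)^n\le N^{-c-2}.$$

A user who finds $X\ge n$ instead sends only the $b$ blocks themselves, which belong to $\mathcal Y$. This preserves exactness, does not increase the cost, and gives the worst-case bound. It changes the law of each $S(D)$ by at most $N^{-c-1}$, so the leakage is at most $4N^{-c-1}\le N^{-c}$. $\square$

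### 5.2 Negligible leakage

The tree has $4^t$ leaves, which is too many when $t$ grows quickly. We now build a code whose coordinates share their noise.

**Theorem 5.2.** *Let $N$ be sufficiently large, let $\sigma$ be an integer with $\log N\le\sigma\le N^{1/224}$, and let $L\le2^\sigma$. There is an exact protocol with leakage at most $2^{-\sigma}$, messages of $O(\log(NL))$ bits, and cost*

$$O\left((L+\sigma^8)\frac{\log\sigma}{\log N}\right).$$

*In particular, for $\log^{16}N\le L\le N^{\log N}$, leakage $N^{-\log N}$ is achieved at cost $O(L\log\log N/\log N)$.*

*Proof.* Put $r=33\sigma$ and $d=r^2+1$. Choose a prime $\rho$ with $d^2\le\rho\le2d^2$, and set

$$M=\rho^2=O(\sigma^8),\qquad\alpha=\frac1{d^3M\sigma},\qquad A=\frac{4M}\alpha=O(\sigma^{23}).$$

Index the coordinates of a block by the $M$ non-vertical lines in $\mathbb F_\rho^2$. Two lines share at most one point, as in the designs of Nisan and Wigderson [11]. A *noise variable* will mean an integer variable with mass proportional to $e^{-|z|/A}$ at $z$.

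*A family of laws.* For $x\in\{0,\pm1\}^M$ and an integer $0\le\kappa\le\rho$, draw the following independently:

- a noise variable $z_a$ for every point $a$;
- a noise variable $z'_{l,a}$ for every line $l$ and point $a\in l$;
- a uniform $\kappa$-element subset $I_l$ of every line $l$.

Put

$$u_l=x_l+\sum_{a\in l\setminus I_l}z_a+\sum_{a\in I_l}z'_{l,a},\tag{5.2}$$

and let $\mu_{\kappa,x}$ be the law of $(u,z,\kappa)$. The vector $(u,z)$ has $2M$ entries.

When $\kappa=0$, the linear map $\Phi(u,z)_l=u_l-\sum_{a\in l}z_a$ recovers $x$.

When $\kappa\ge1$, every $u_l$ contains a noise variable used nowhere else. Condition on everything except one such variable per line. Shifting these variables by $x$ changes each probability by a factor between $e^{-M/A}$ and $e^{M/A}$. Since $M/A=\alpha/4$, we obtain the pointwise bound

$$|\mu_{\kappa,x}-\mu_{\kappa,0}|\le\frac\alpha2\,\mu_{\kappa,0}\qquad(\kappa\ge1).\tag{5.3}$$

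**Lemma 2.** *Let $F$ be a bounded function of at most $r$ entries of $(u,z)$. For each $x$, its expectation under $\mu_{\kappa,x}$ is a polynomial in $\kappa\in\{0,\dots,\rho\}$ of degree at most $r(r-1)$.*

*Proof.* Call a line or point observed if $F$ reads its entry. For an observed line $l$, let $X_l$ consist of the points of $l$ that are observed or lie on another observed line. Then $|X_l|\le r-1$.

At a point of $l\setminus X_l$, either choice in (5.2) contributes an independent noise variable that occurs in no other observed entry. So the conditional law of the observed entries depends on the sets $I_l$ only through the intersections $I_l\cap X_l$. For $Y\subseteq X_l$, in falling-factorial notation,

$$\Pr[I_l\cap X_l=Y]=\frac{(\kappa)_{|Y|}\,(\rho-\kappa)_{|X_l|-|Y|}}{(\rho)_{|X_l|}}.$$

This is a polynomial of degree at most $r-1$. There are at most $r$ observed lines, and their sets $I_l$ are independent. $\square$

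*Removing the dependence on $x$.* Let $f$ be a polynomial of degree below $d$. The $2d$-th finite difference of $j\mapsto f(j^2)$ vanishes, that is, $\sum_{j=-d}^d(-1)^j\binom{2d}{d+j}f(j^2)=0$. Therefore

$$f(0)=\sum_{j=1}^d\omega_jf(j^2),\qquad\omega_j=2(-1)^{j-1}\frac{\binom{2d}{d+j}}{\binom{2d}d},\qquad|\omega_j|\le2.\tag{5.4}$$

The use of square nodes follows the dual polynomial for OR [12]. For $x\in\{\pm1\}^M$ define

$$\nu_x=\frac1{1+d\alpha}\left(\mu_{0,x}+\sum_{j=1}^d\Big[\alpha\mu_{j^2,0}-\omega_j\big(\mu_{j^2,x}-\mu_{j^2,0}\big)\Big]\right).\tag{5.5}$$

By (5.3), each bracket is a nonnegative measure of mass $\alpha$. So $\nu_x$ is a probability law, and under it $E\kappa\le\alpha d^3$.

Let $F$ be as in Lemma 2, and let $0\le i\le r$. The expectation of $\kappa^iF$ under $\mu_{\kappa,x}$ is a polynomial $f_x(\kappa)$ of degree at most $r^2<d$. By (5.4), the terms of (5.5) involving $x$ cancel:

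$$E_{\nu_x}[\kappa^iF]=\frac1{1+d\alpha}\sum_{j=1}^d(\alpha+\omega_j)f_0(j^2).\tag{5.6}$$

*The code.* Put

$$B=\left\lfloor\frac{\log N}{224\log\sigma}\right\rfloor\ge1,\qquad t=\left\lceil\frac{32\sigma}{\log N}\right\rceil,\qquad s=3\sigma.$$

Then $t\le tB\le r$, and $m\le\sigma$ for large $N$.

Draw $(u,z,\kappa)$ from $\nu_x$. Cut $(u,z)$ at fixed places into $\lceil2M/B\rceil$ pieces of at most $B$ entries. The value of a piece is $\Phi$ applied to that piece with all other entries set to zero, reduced modulo $Q$.

A piece whose entries all lie in $[-A^2,A^2]$ becomes an open symbol, consisting of its position and its entries, and $\phi$ gives its value. For any other piece, its value becomes a sealed item. If $\kappa\ge1$, add $\kappa$ more sealed items: the vector $x-\Phi(u,z)$ and $\kappa-1$ zero vectors.

Condition (a) holds by linearity of $\Phi$, and (b) holds with $k=3M$. A monomial of degree at most $t$ in $h$ is a sum of terms $\kappa^iF$, where $i\le t$ and $F$ is a bounded function of at most $t$ pieces. Such an $F$ reads at most $r$ entries, so (5.6) proves (c).

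For large $N$ we also have

$$|\mathcal Y|\le2M(2A^2+1)^B\le\sigma^{56B}\le N^{1/4},\qquad\max(2k,Mm)\le\sigma^{10}\le N^{1/8}.$$

Thus (4.2) holds.

*Cost.* The $\kappa$ extra items contribute at most $Mm\alpha d^3\le1$ expected messages per block.

Since $\rho\le M\le\sqrt A/2$, an entry outside $[-A^2,A^2]$ must contain a noise variable of absolute value above $A^{3/2}$. Each noise variable is that large with probability at most $2e^{-\sqrt A}$. Also $\nu_x\le\mu_{0,x}+2\alpha\sum_j\mu_{j^2,0}$, and the coefficients on the right sum to at most 3. So the probability that any piece is sealed is at most $12M\rho e^{-\sqrt A}$.

Sealing all pieces takes at most $2M^2m$ messages, so sealed pieces contribute at most one expected message for large $N$. By (4.4), the cost is at most

$$\lceil L/M\rceil\big(\lceil2M/B\rceil+3\big)=O\big((L+M)/B\big),$$

as claimed.

*Leakage.* We have $b\le2^\sigma$, $N\le2^\sigma$ and $N^{-(t+1)/8}\le2^{-4\sigma}$. For large $N$, the bound (4.3) is therefore at most

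$$(1+2M)2^{-2\sigma}+2^{\sigma+1}e^{-\sqrt N/8}\le2^{-\sigma}.\qquad\square$$

### 5.3 Differential privacy

Exact counts are not differentially private, but the usual reduction to secure summation applies (see [3]). Each user first randomizes the record once with lie probability $q=1-p<1/2$. The user then feeds the result to either protocol above, whose leakage we denote by $\delta$.

The aggregator recovers the total $\widetilde T$ of the randomized records, and its whole view is within $\delta$ of a random function of $\widetilde T$. Consequently, if $\widetilde T$ is $(\epsilon,\delta_0)$-differentially private, then the view is $(\epsilon,\delta_0+(1+e^\epsilon)\delta)$-differentially private.

The coordinates of $\widetilde T$ are independent instances of the single bit mechanism of [1, Section 4]. The privacy of long records thus reduces to composing $L$ single bit guarantees. The histogram of Hamming weights, which produces the term $N^{-1}((p^3+q^3)/(pq))^L$ in [1, (6.17)], is no longer released.

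## 6 Lower bounds

### 6.1 Positive leakage

The next bound is an entropy version of the counting argument in [3].

**Theorem 6.1.** *For $N\ge2$, an exact protocol with leakage $\delta$ has cost at least*

$$\frac L{\log N}\left(1-\delta-\frac{1+\log(N+1)}N\right).$$

*Proof.* Let $\bar k$ be the cost, and draw $D$ uniformly. A user's multiset of messages determines that user's record. Otherwise, with the other users fixed, the same $S$ could arise from two different totals.

The messages of $S$ can be assigned to senders in at most $N^{|S|}$ ways. Hence

$$H(D\mid S)\le N\bar k\log N.\tag{6.1}$$

Couple $S$ with a simulated view $S'$ that is independent of $D$ given $T$ and satisfies $\Pr[S\ne S']\le\delta$. Conditioning on whether $S=S'$ gives

$$H(D\mid T)=H(D\mid T,S')\le1+\delta NL+H(D\mid S).\tag{6.2}$$

Finally, $H(D\mid T)\ge NL-L\log(N+1)$. Combining this with (6.1) and (6.2) proves the bound. $\square$

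### 6.2 Zero leakage

**Theorem 6.2.** *Let $N\ge2$. If an exact protocol has zero leakage and no user ever sends more than $k$ messages, then $k\ge L/2$.*

*Proof.* Here we write records as $v\in\{0,1\}^L$. Introduce a variable $w_y$ for every possible message $y$. Let

$$F_v(w)=E\prod_{y\text{ sent}}w_y$$

be the generating function of the first user on record $v$, counting messages with multiplicity. Define $G_v$ likewise for the second user. These are polynomials of degree at most $k$, and they equal 1 at $w=(1,\dots,1)$.

The generating function of $S$ is the product of those of the users. Moving a set bit between the first two users preserves the total. After cancelling the other users' factors, zero leakage gives

$$F_{v+e_l}G_0=F_vG_{e_l}\qquad\text{whenever }v_l=0.\tag{6.3}$$

For an irreducible polynomial $\psi$, let $\operatorname{ord}_\psi$ denote its multiplicity as a factor. Put $a_{\psi,l}=\operatorname{ord}_\psi G_{e_l}-\operatorname{ord}_\psi G_0$. Unique factorization and (6.3) give

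$$\operatorname{ord}_\psi F_v=\operatorname{ord}_\psi F_0+\sum_la_{\psi,l}v_l.$$

This affine function is nonnegative on the cube. Its average exceeds its minimum by $\frac12\sum_l|a_{\psi,l}|$, so its average is at least that large.

By exactness, $G_{e_l}\ne G_0$. They agree at $(1,\dots,1)$, so they are not proportional. For every $l$, therefore, some $a_{\psi,l}$ is a nonzero integer. Averaging over uniform $v$ gives

$$k\ge E\deg F_v\ge\frac12\sum_{\psi,l}|a_{\psi,l}|\ge\frac L2.\qquad\square$$

For $\log^2N\le L\le N^c$, the optimal worst-case number of messages is thus $\Theta(L)$ at zero leakage and $\Theta_c(L/\log N)$ at leakage $N^{-c}$.

## 7 Open question

For $L=N$ and leakage $N^{-\log N}$, Theorems 5.2 and 6.1 differ by a factor of order $\log\log N$. We do not know which is tight. By Theorem 4.1, one route to closing the gap would be block codes of growing order that rarely seal an item and whose open symbols use only a constant number of bits per coordinate.
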